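# A short proof of the Sobolev-type bound for approximation by Heaviside plane waves

Claude

*Autonomous unpublished manuscript*

## Abstract

A short, self-contained proof is given of a theorem of Kainen, Kůrková, and Vogt: for $d$ odd and $f\in C^d(\mathbb R^d)$ with suitable decay, the $L_2$-distance on a set of unit measure from $f$ to the linear combinations of $n$ Heaviside plane waves is at most $k_d\|f\|_{d,1,\infty}n^{-1/2}$, where $k_d\sim(\pi d)^{1/2}(e/2\pi)^{d/2}$. The underlying integral formula is obtained by evaluating one symmetric double integral in both orders. The argument uses no Fourier transform, Green's function, or density argument. It gives the original constant and replaces pointwise decay of the $d$th-order partials by their integrability. The accompanying bounds on half-space variation and for the Gaussian are recovered as well.

*Keywords:* Heaviside plane waves; Perceptron networks; Half-space variation; Radon inversion; Sobolev seminorm; Gaussian function

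## 1. Introduction

A *Heaviside plane wave* is the characteristic function of a closed half-space of $\mathbb R^d$. Write $\mathcal H_d$ for the set of these functions and $\operatorname{span}_n\mathcal H_d$ for the set of linear combinations of $n$ of them.

Kainen, Kůrková, and Vogt [9] proved that if $d$ is odd, $f$ is of weakly controlled decay (see Section 4), and $\Omega\subset\mathbb R^d$ has finite Lebesgue measure $\lambda(\Omega)$, then

$$
\|f-\operatorname{span}_n\mathcal H_d\|_{L_2(\Omega)}\le k_d\,\|f\|_{d,1,\infty}\,\lambda(\Omega)^{1/2}n^{-1/2}. \tag{1}
$$

The left side denotes the distance from $f$ to $\operatorname{span}_n\mathcal H_d$, and

$$
\|f\|_{d,1,\infty}=\max_{|\alpha|=d}\|D^\alpha f\|_{L_1(\mathbb R^d)},\qquad
k_d=\frac{2^{1-d}\pi^{1-d/2}d^{d/2}}{\Gamma(d/2)}.
$$

Their proof combines the Maurey–Jones–Barron theorem [2,7,18], a tiling argument, and a formula expressing $f$ as an integral of Heaviside plane waves. Most of the difficulty lies in the formula, a version of Radon inversion, which they take from a separate paper [10] (see [13] for compact support). The shortest earlier derivations of such formulas that we know use Fourier inversion, as in [15], or the fundamental solution of an iterated Laplacian, as in [14].

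Here we prove (1), including the integral formula, from Fubini's theorem and the fundamental theorem of calculus. We pair the $d$th derivatives of $f$ at $y$ with those of the Gaussian at $z$ and integrate over the region $y\cdot z\le0$. Up to constants, integrating first in $z$ gives $f(0)$, while integrating first in $y$ gives an average of integrals over half-spaces. The equality of the two is the required formula. This derivation is the contribution of the paper; the other steps are known or standard and are credited where they occur.

Section 2 passes from an integral formula to an $L_2$-rate. Section 3 replaces the tiling argument, and is needed only for variation in the supremum norm. Section 4 proves the integral formula and the main theorem. Section 5 compares the proof with earlier ones, and Section 6 treats the Gaussian.

## 2. Rates of approximation from an integral formula

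Let $\vartheta$ be the characteristic function of $[0,\infty)$. The members of $\mathcal H_d$ are the functions $x\mapsto\vartheta(e\cdot x+b)$ with $(e,b)\in P:=S^{d-1}\times\mathbb R$. Surface measure $de$ on the unit sphere $S^{d-1}$ (counting measure if $d=1$) has total mass $\omega_d=2\pi^{d/2}/\Gamma(d/2)$. Call $w\in L_1(P)$ a *weight function* for $f$ if

$$
f(x)=\int_P w(e,b)\,\vartheta(e\cdot x+b)\,de\,db\qquad\text{for every }x\in\mathbb R^d. \tag{2}
$$

Maurey's sampling argument [18], used for neural networks by Barron [2], applies directly to (2).

**Proposition 2.1.** *If $w$ is a weight function for $f$ and $\lambda(\Omega)<\infty$, then for $n\ge1$*

$$
\|f-\operatorname{span}_n\mathcal H_d\|_{L_2(\Omega)}\le\|w\|_1\,\lambda(\Omega)^{1/2}n^{-1/2}.
$$

**Proof.** We may assume $V:=\|w\|_1>0$. Draw $(e_1,b_1),\dots,(e_n,b_n)$ independently with density $|w|/V$, and put

$$
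g(x)=\frac1n\sum_{j=1}^n V\operatorname{sgn}\bigl(w(e_j,b_j)\bigr)\,\vartheta(e_j\cdot x+b_j).
$$

For each $x$, this is an average of $n$ independent variables with mean $f(x)$ and absolute value at most $V$. Hence $\mathbb E|f(x)-g(x)|^2\le V^2/n$. Integration over $\Omega$ gives $\mathbb E\|f-g\|^2_{L_2(\Omega)}\le V^2\lambda(\Omega)/n$, so some outcome $g$ satisfies the bound. □

## 3. Half-space variation in the supremum norm

The *half-space variation* $\|f\|_{\mathcal H_d}$ is the infimum of the numbers $c$ such that $f$ is a uniform limit on $\mathbb R^d$ of finite sums $\sum c_jh_j$ with $h_j\in\mathcal H_d$ and $\sum|c_j|\le c$. When $\lambda(\Omega)<\infty$, it dominates the analogous quantity defined by limits in $L_2(\Omega)$.

For continuous $w$, the next statement is [9, Theorem 3.1].

**Proposition 3.1.** *If $w$ is a weight function for $f$, then $\|f\|_{\mathcal H_d}\le\|w\|_1$.*

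**Proof.** Take a dense sequence $q_1,q_2,\dots$ of distinct points in $P\subset\mathbb R^{d+1}$. Let $\pi_k(p)$ be the point among $q_1,\dots,q_k$ nearest to $p$, with ties broken by least index. Then $\pi_k(p)\to p$ for every $p\in P$. The function

$$
g_k(x)=\int_P w(p)\,\vartheta\bigl(\pi_k(p)\cdot(x,1)\bigr)\,dp
$$

is a combination of $k$ members of $\mathcal H_d$ whose coefficients $\int_{\{\pi_k=q_j\}}w$ have absolute sum at most $\|w\|_1$.

Suppose $g_k$ does not tend uniformly to $f$. Then, along a subsequence, there are points $x_k$ with $|f(x_k)-g_k(x_k)|\ge\delta>0$ for which $u_k=(x_k,1)/\|(x_k,1)\|$ converges to a unit vector $u$. Now

$$
f(x_k)-g_k(x_k)=\int_P w(p)\bigl[\vartheta(p\cdot u_k)-\vartheta(\pi_k(p)\cdot u_k)\bigr]\,dp.
$$

The bracket is eventually zero whenever $p\cdot u\ne0$, which holds for almost every $p\in P$. By dominated convergence the integral tends to zero, a contradiction. □

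Compactness arguments of this kind are familiar from the study of uniform convergence of measures on half-spaces; cf. [19]. Bounds on variation by the $L_1$-norm of a weight for more general families of functions appear in [8,12].

## 4. A weight function and its $L_1$-norm

We use multi-index notation and write $D_v=v\cdot\nabla$. By the multinomial theorem,

$$
D_e^d=\sum_{|\alpha|=d}\binom d\alpha e^\alpha D^\alpha. \tag{3}
$$

Call $f\in C^d(\mathbb R^d)$ *admissible* if $D^\alpha f$ vanishes at infinity for $0\le|\alpha|<d$ and is integrable for $|\alpha|=d$. In the definition of *weakly controlled decay* in [9], integrability is replaced by the stronger condition $D^\alpha f(x)=o(\|x\|^{-d-1-\varepsilon})$ for some $\varepsilon>0$. Thus every function of weakly controlled decay is admissible.

For admissible $f$ and $e\in S^{d-1}$, put

$$
I_f(e)=\int_{e\cdot y\le0}D_e^df(y)\,dy.
$$

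We need two calculus identities, one for half-spaces and one for rays.

**Lemma 4.1.** *Let $f$ be admissible. For every $e\in S^{d-1}$ and $|\alpha|=d$,*

$$
\int_{e\cdot y\le0}D^\alpha f(y)\,dy=e^\alpha I_f(e), \tag{4}
$$

*and for almost every $e\in S^{d-1}$,*

$$
\int_0^\infty (D_e^df)(re)\,r^{d-1}\,dr=(-1)^d(d-1)!\,f(0). \tag{5}
$$

**Proof.** Write $\partial_i=e_iD_e+D_{v_i}$ with $v_i\perp e$, and expand $D^\alpha$. This expresses $D^\alpha f-e^\alpha D_e^df$ as a sum of integrable terms $D_v\varphi$, where $0\neq v\perp e$ and $\varphi$ is a linear combination of partials of $f$ of order $d-1$. The half-space is a union of full lines parallel to $v$, and $\varphi$ tends to zero at both ends of each line. So every such term has integral zero, which proves (4).

By (3) and integrability of the $d$th-order partials, read in polar coordinates, the integral in (5) converges absolutely for almost every $e$. Fix such an $e$ and let $F(r)=f(re)$. For $j<d$ we have $F^{(j)}(r)=-\int_r^\infty F^{(j+1)}$, because $F^{(j)}$ vanishes at infinity. Applying this $d$ times gives

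$$
(-1)^dF(0)=\int_{0<r_1<\dots<r_d}F^{(d)}(r_d)\,dr_d\cdots dr_1=\int_0^\infty F^{(d)}(r)\,\frac{r^{d-1}}{(d-1)!}\,dr.
$$

Absolute convergence of the last integral justifies the change of order. □

For $d=2m+1$, let $a_d=\tfrac12(-1)^m(2\pi)^{-2m}$, so that $k_d=|a_d|\,\omega_d\,d^{d/2}$. As in [9,10], define

$$
w_f(e,b)=a_d\int_{H_{e,b}}D_e^df(y)\,d_Hy,
$$

where $d_Hy$ is Lebesgue measure on the hyperplane $H_{e,b}=\{y:e\cdot y+b=0\}$. For each $e$, the integral exists for almost every $b$.

**Theorem 4.2.** *If $d$ is odd and $f$ is admissible, then $w_f$ is a weight function for $f$, and $\|w_f\|_1\le k_d\|f\|_{d,1,\infty}$.*

**Proof.** For admissible $f$ and $g$, consider the absolutely convergent integral

$$
B(f,g)=\iint_{y\cdot z\le0}\ \sum_{|\alpha|=d}\binom d\alpha D^\alpha f(y)\,D^\alpha g(z)\,dy\,dz.
$$

Write $z=re$ in polar coordinates. Integrating in $y$ by (4), summing by (3), and integrating in $r$ by (5), we get

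$$
\begin{aligned}
B(f,g)&=\int_{S^{d-1}}I_f(e)\int_0^\infty (D_e^dg)(re)\,r^{d-1}\,dr\,de\\
&=(-1)^d(d-1)!\;g(0)\int_{S^{d-1}}I_f(e)\,de.
\end{aligned}
$$

But the definition of $B$ is symmetric in $f$ and $g$. Therefore

$$
g(0)\int_{S^{d-1}}I_f(e)\,de=f(0)\int_{S^{d-1}}I_g(e)\,de. \tag{6}
$$

Take $g(y)=\exp(-\|y\|^2)$, and let $\gamma(t)=\exp(-t^2)$. Separating the coordinate $t=e\cdot y$ from the other $2m$ coordinates gives

$$
I_g(e)=\pi^m\int_{-\infty}^0\gamma^{(2m+1)}(t)\,dt=\pi^m\gamma^{(2m)}(0)=(-\pi)^m\frac{(2m)!}{m!}.
$$

Since $\omega_d=2(4\pi)^m m!/(2m)!$, the right side of (6) equals $f(0)/a_d$. Applied to the admissible function $f(x+\cdot)$, identity (6) therefore reads

$$
f(x)=a_d\int_{S^{d-1}}\int_{e\cdot y\le e\cdot x}D_e^df(y)\,dy\,de. \tag{7}
$$

The half-space in (7) is the union of the hyperplanes $H_{e,b}$ with $e\cdot x+b\ge0$. So (7) is (2) with $w=w_f$.

The norm is estimated as in [9]. By (3) and the inequality $\sum|e_i|\le\sqrt d$,

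$$
\int_{\mathbb R}|w_f(e,b)|\,db\le|a_d|\,\|D_e^df\|_{L_1(\mathbb R^d)}\le|a_d|\Bigl(\sum_{i=1}^d|e_i|\Bigr)^d\|f\|_{d,1,\infty}\le|a_d|\,d^{d/2}\|f\|_{d,1,\infty}.
$$

Integration over $S^{d-1}$ completes the proof. □

Inserting $w_f$ into Propositions 2.1 and 3.1 gives the main results of [9] (Corollaries 4.4 and 4.3 there).

**Corollary 4.3.** *Let $d$ be odd and let $f$ be admissible; in particular, $f$ may be any function of weakly controlled decay. Then for every measurable $\Omega\subset\mathbb R^d$ of finite measure and every $n\ge1$,*

$$
\|f-\operatorname{span}_n\mathcal H_d\|_{L_2(\Omega)}\le k_d\,\|f\|_{d,1,\infty}\,\lambda(\Omega)^{1/2}n^{-1/2}.
$$

*Moreover, $\|f\|_{\mathcal H_d}\le k_d\|f\|_{d,1,\infty}$.*

The asymptotic form $k_d\sim(\pi d)^{1/2}(e/2\pi)^{d/2}$ follows from Stirling's formula. The admissible class is strictly larger than the class in [9], since it contains $(1+\|x\|^2)^{-1/4}$.

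## 5. Radon inversion and earlier proofs

For a Schwartz function $f$, the inner integral in (7) is the $(d-1)$st derivative, at $t=e\cdot x$, of the Radon transform $t\mapsto\int_{e\cdot y=t}f$. Thus (7) is a form of the classical inversion formula in odd dimensions [5,6]. Two routes to that formula have been used in the present subject.

The first writes the distance function as an integral of plane waves and uses the fact that, up to a constant, it is a fundamental solution of $\Delta^{(d+1)/2}$. This method is found in John's book [6], and [10] also works with Green's functions for iterated Laplacians. Lyons and Zumbrun [14] give a particularly short version, for compactly supported smooth test functions, in their proof of the Cramér–Wold theorem. It uses Crofton's measure and repeated applications of Green's identity on punctured balls.

The second combines the Fourier slice theorem with Fourier inversion. Mao, Siegel, and Xu [15] use it for test functions and reach Sobolev classes by cutoff and density. Related Sobolev bounds for ReLU networks appear in [4,17].

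The short versions of both routes need more work before they yield (1). A function of weakly controlled decay need not be integrable over $\mathbb R^d$, or even over any hyperplane; an example is $(1+\|x\|^2)^{-1}$ for $d\ge3$. To reduce to test functions, one has to estimate the decay of the intermediate derivatives, truncate, smooth, and pass to the limit without increasing the constant. Identity (6) holds directly for all admissible functions, so it replaces both the inversion theorem and this reduction. Unlike the classical methods, it gives no representation for even $d$, because $I_g$ then vanishes for the Gaussian.

The ingredients of (6) have precedents. Identity (4) is the half-space form of the rule for Radon transforms of derivatives [5]. Identity (5) is the version of Taylor's formula behind Sobolev's integral representation [16]. Relations between weighted ray integrals and hyperplane integrals are used in tomography, where they are combined with the known inversion formula; see [11]. Finally, deriving a symmetric identity and fixing its constant with a Gaussian parallels a standard proof of Fourier inversion [20, Theorem 7.7]. We know of no earlier use of the pairing $B$ to prove Radon inversion.

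## 6. Bounds for the Gaussian

Let $\gamma_d(x)=\exp(-\|x\|^2)$. The estimate $\|w_{\gamma_d}\|_1\le(2\pi d)^{3/4}$ of [9, Theorem 6.1] rests on Szász's pointwise inequality for Hermite functions and on Stirling's formula. The Cauchy–Schwarz inequality is enough, and it gives a slightly smaller constant.

**Theorem 6.1.** *For $d$ odd, $\|w_{\gamma_d}\|_1\le\pi^{-1/4}(2\pi d)^{3/4}$.*

**Proof.** Let $d=2m+1$. Separation of variables gives $w_{\gamma_d}(e,b)=a_d\pi^m\gamma^{(d)}(-b)$, and $|a_d|\,\omega_d\,\pi^m=m!/(2m)!$. Also $|\gamma^{(d)}|=|Q_d|\gamma$, where $Q_d$ is the $d$th Hermite polynomial, which satisfies $\int_{\mathbb R} Q_d^2\gamma=2^dd!\sqrt\pi$ [1, Chapter 22]. By Cauchy–Schwarz,

$$
\|w_{\gamma_d}\|_1^2\le\Bigl(\frac{m!}{(2m)!}\Bigr)^2\pi\,2^dd!=2\pi d\,c_m,\qquad c_m:=\prod_{j=1}^m\frac{2j}{2j-1}.
$$

For $j\ge2$ we have $(2j/(2j-1))^2\le j/(j-1)$, so $c_m^2\le4m$ for $m\ge1$. Since $c_0=1$, it follows that $c_m\le\sqrt{2d}$ for all $m$. Hence $\|w_{\gamma_d}\|_1^2\le\pi(2d)^{3/2}$. □

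Together with Theorem 4.2 and Propositions 2.1 and 3.1, this gives

**Corollary 6.2.** *For $d$ odd, $\|\gamma_d\|_{\mathcal H_d}\le\pi^{-1/4}(2\pi d)^{3/4}$. If $\lambda(\Omega)<\infty$ and $n\ge1$, then*

$$
\|\gamma_d-\operatorname{span}_n\mathcal H_d\|_{L_2(\Omega)}\le\pi^{-1/4}(2\pi d)^{3/4}\,\lambda(\Omega)^{1/2}n^{-1/2}.
$$

The supremum-norm rates in [9] are deduced there from a result of Cheang and Barron [3], which we do not reprove and have not used above. As quoted in [9], it states that if $h(x)=\int_P\vartheta(e\cdot x+b)\,d\mu(e,b)$ for a probability measure $\mu$, then $h$ is within uniform distance $34\sqrt{(d+1)/n}$ of $\operatorname{span}_n\mathcal H_d$. Apply it, with $\lfloor n/2\rfloor$ terms each, to the normalized positive and negative parts of $w_f$. For $d$ odd, $f$ admissible, and $n\ge2$, this yields

$$
\|f-\operatorname{span}_n\mathcal H_d\|_{\sup}\le34\,\lfloor n/2\rfloor^{-1/2}\sqrt{d+1}\;\|w_f\|_1.
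$$

With Theorems 4.2 and 6.1, this implies [9, Corollary 4.5] and the bound $68\sqrt2\,(n-1)^{-1/2}(2\pi d)^{3/4}\sqrt{d+1}$ given there for the Gaussian.
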